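# Gossip Algorithms with Non-Euclidean Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study average consensus for vectors in $\mathbb R^d$ on a network with eigengap $\delta$, where every message is compressed with quality $\omega$. The theory of contractive gossip measures the compression error in the Euclidean norm. We ask how the optimal rate changes when it is measured in another norm, as is natural for rounding.

We (i) give a gossip algorithm that, for **every** norm, reaches a small accuracy $\epsilon$ in $\mathcal O\big(\omega^{-1}\sqrt{(\log d)/\delta}\,\log(1/\epsilon)\big)$ rounds. We (ii) prove that no linear gossip scheme is faster in the $\ell_1$, $\ell_\infty$, nuclear or spectral norm. In these norms such schemes have no dimension-free linear rate, even for constant $\delta$. We (iii) determine the optimal rate of linear schemes in every $\ell_p$, up to constants depending only on $p$. For $1<p<\infty$ the best dimension-free rate is $\Theta(\omega\delta^{1/a})$, where $a=2-\frac2\pi\arcsin|1-2/p|$. It is attained by momentum of fractional order $a$.

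## 1 Introduction

Averaging is the basic communication primitive of decentralized learning. Each of $n$ nodes holds a vector $x_i^{(0)}\in\mathbb R^d$, and all nodes want to compute

$$\bar x:=\frac1n\sum_{i=1}^n x_i^{(0)}.$$

**Decentralized Communication.** In a gossip algorithm, nodes repeatedly form weighted averages of their neighbors' messages. With exact messages, momentum makes the error decay like $e^{-c\sqrt\delta\,T}$ after $T$ rounds, whatever $n$ and $d$ are.

**Communication Compression.** Koloskova, Stich and Jaggi (2019) showed that linear convergence survives any compression operator $Q$ with

$$\mathbb E\|Q(x)-x\|^2\le(1-\omega)\|x\|^2\qquad\forall x\in\mathbb R^d, \tag{1}$$

where the norm is Euclidean. The rate of their algorithm, Choco-Gossip, depends only on $\delta$ and $\omega$.

**The Choice of Norm.** Many simple operators satisfy (1) well only in another norm. Rounding each coordinate to $\{0,\pm\|x\|_\infty\}$ has $\omega=3/4$ in $\ell_\infty$, but $\omega=\mathcal O(1/d)$ in $\ell_2$. Averaging is nonexpansive in every norm, so one might expect the theory to carry over. *Does the norm in (1) affect how fast gossip can be?*

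It does. A compression error can be shaped so that the network acts on it as if the symmetric gossip matrix had complex eigenvalues. The norm determines which eigenvalues can be imitated, and the dimension determines for how long.

**Contributions.** Table 1 collects the rates.

- We propose Filter-Gossip, which needs $\mathcal O(\omega^{-1}\sqrt{(\log d)/\delta})$ rounds per digit of accuracy in any norm. Reduction to the best Euclidean guarantee we know gives $\mathcal O(\omega^{-1}\delta^{-1/2}\log(d/\delta))$.
- For $\ell_p$ with $1<p<\infty$ we obtain a faster rate, which stays bounded away from zero as $d\to\infty$.
- We prove matching lower bounds for every $p\in[1,\infty]$. They cover all linear schemes, including time-varying ones with unbounded memory.

| norm in (1) | rounds per digit | best dimension-free bound |
|---|---|---|
| any | $\mathcal O(\omega^{-1}\sqrt{(\log d)/\delta})$ | depends on the norm |
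| $\ell_1$, $\ell_\infty$, nuclear, spectral | $\Theta(\omega^{-1}\sqrt{(\log d)/\delta})$ | none exists |
| $\ell_p$, $1<p<\infty$ | $\Theta(\omega^{-1}\min\{\delta^{-1/a},\,(\log d)^{1-a/2}\delta^{-1/2}\})$ | $\Theta(\omega^{-1}\delta^{-1/a})$ |
| e.g. $\ell_4$ | $\Theta(\omega^{-1}\min\{\delta^{-3/5},\,(\log d)^{1/6}\delta^{-1/2}\})$ | $\Theta(\omega^{-1}\delta^{-3/5})$ |

*Table 1: Worst-case complexity of linear gossip schemes. Corollary 3 gives the parameter ranges.*

## 2 Related Work

**Distributed Average Consensus.** Accelerated exact gossip is analyzed by Liu and Morse (2011). Predictive and differential coding for consensus appear in Yildiz and Scaglione (2008) and Li et al. (2011). Under the Euclidean form of (1), Choco-Gossip needs $\mathcal O(\omega^{-1}\delta^{-2})$ rounds per digit. Toghani and Uribe (2021) add momentum for sufficiently accurate compression. Yang et al. (2026) reach $\mathcal O(\omega^{-1}\delta^{-1/2}\log(1/\delta))$ for all $\omega$.

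**Gradient Compression.** Gruntkowska et al. (2025) study (1) in arbitrary norms, for optimization with a central server. We know of no earlier study of how the norm affects gossip. From Huang et al. (2022) we take two devices: repeated compression of the residual, and shared compression randomness in lower bounds.

**Markov Operators in Normed Spaces.** The angle $\arcsin|1-2/p|$ is classical for symmetric Markov semigroups on $L_p$ (Liskevich and Perelmuter, 1995). Our Lemma 4(b) adapts that computation to a mixed norm. Our hard networks are modeled on trees, whose $\ell_p$ spectra are ellipses (Figà-Talamanca and Picardello, 1983). We also use the standard link between potential theory and polynomial iterations (Driscoll et al., 1998). A factor $\sqrt{\log d}$ arises from spectral gaps in normed spaces in Naor (2021) as well, though we do not use that result.

## 3 Average Consensus with Non-Euclidean Compression

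We fix the model in Section 3.1 and describe the baseline in Section 3.2. The new algorithm and its guarantee follow.

### 3.1 Gossip Algorithms

**Definition 1 (Gossip matrix).** A gossip matrix $W\in[0,1]^{n\times n}$ is symmetric and doubly stochastic, and its eigenvalues on $\mathbf 1^\perp$ have modulus at most $1-\delta$. We write $L:=I-W$.

Fix a norm on $\mathbb R^d$, with $d\ge3$. For $X\in\mathbb R^{n\times d}$ with rows $x_i$, let $\|X\|^2:=\sum_i\|x_i\|^2$. All rows of $\bar X$ equal $\bar x$.

**Definition 2 (Linear scheme).** In round $t=1,\dots,T$, node $i$ forms

$$v_i^{(t)}=\mathsf b_{t0}\,x_i^{(0)}+\sum_{1\le s<t}\Big(\mathsf b_{ts}\,q_i^{(s)}+\mathsf c_{ts}\sum_jw_{ij}q_j^{(s)}\Big)$$

and sends $q_i^{(t)}=Q(v_i^{(t)})$ to its neighbors. Its output is $v_i^{(T+1)}$. The real coefficients may depend on the norm and on $n,d,\delta,\omega,T$, but not on $W$, the node or the data.

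This class contains exact and accelerated gossip, Choco-Gossip, and the method of Yang et al. (2026), with parameters set from $\delta$ and $\omega$.

### 3.2 Gossip by Reduction to the Euclidean Norm

Compressing the remaining residual $R$ times reduces the expected squared error by the factor $(1-\omega)^R$. By John's theorem, every norm is within a factor $\sqrt d$ of a Euclidean one. So $R=\mathcal O(\omega^{-1}\log(d/\delta))$ repetitions give the Euclidean accuracy that Yang et al. (2026) require. This baseline costs $\mathcal O(\omega^{-1}\delta^{-1/2}\log(d/\delta))$ rounds per digit.

### 3.3 Proposed Method for Non-Euclidean Compression

As in Choco-Gossip, the neighbors of node $j$ keep a public estimate $\hat x_j$ of its iterate. We replace the stepsize by a filter $(k_t)$, and we predict each new estimate with a second filter $(\pi_t)$.

> **Algorithm 1: Filter-Gossip**
>
> For $t=0,1,2,\dots$, in parallel on all nodes $i$:
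>
> 1. Set $x_i^{(t)}:=x_i^{(0)}+\sum_{s<t}k_{t-s}\sum_jw_{ij}\big(\hat x_j^{(s)}-\hat x_i^{(s)}\big)$.
> 2. Predict $\hat x_j^{(t)}:=-\sum_{s<t}\pi_{t-s}\hat x_j^{(s)}$ for $j=i$ and all neighbors $j$.
> 3. Repeat $R$ times: send $q_i:=Q(x_i^{(t)}-\hat x_i^{(t)})$, and add $q_j$ to $\hat x_j^{(t)}$ for the same $j$.

This is a linear scheme, and it preserves the average. Choco-Gossip is the case $k_t=\gamma$, $R=1$, $\pi_1=-1$ and $\pi_t=0$ for $t>1$.

Let $B:=\log d$. For $\ell_p$ with $1<p<\infty$, define

$$\phi:=\arcsin|1-2/p|,\qquad a:=2-\frac{2\phi}\pi,\qquad \rho_\star:=\max\big\{\delta^{1/a},\ \sqrt\delta\,B^{a/2-1}\big\}.$$

For all other norms, including $\ell_1$ and $\ell_\infty$, define

$$\phi:=\pi/2,\qquad a:=1,\qquad \rho_\star:=\sqrt{\delta/B}.$$

Throughout, $c,C>0$ denote constants that may change between occurrences. All constants depend only on $p$ in the first case and are absolute in the second.

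For suitable constants $c_0,\gamma,A$, set $\rho:=c_0\rho_\star$ and $b:=\max\{\rho,c_0/B\}$. Writing $\zeta=(1-z)/(1-\rho)$, we define the filters by

$$
\begin{aligned}
\sum_{t\ge1}k_t\zeta^t=K(z)&:=\frac{\gamma(1-z)(1+2z)(z+b)^{3-a}}{(z^2-\rho^2)(z+3b)},\\
1+\sum_{t\ge1}\pi_t\zeta^t=\Pi(z)&:=\frac{z-\rho}{1-\rho}\,z^5\Big(\frac{(1+b)z}{z+b}\Big)^{\lceil 2(A^2+1)/b\rceil}.
\end{aligned}\tag{2}
$$

For $b\ll|z|\ll1$, the filter $K$ behaves like $z^{-a}$. This is integration of order $a$, between plain gossip ($a=1$) and momentum ($a=2$).

For $\rho\ll|z|\ll b$ it behaves like $z^{-2}$, which can amplify errors by $\sqrt d$. The predictor $\Pi$ suppresses this band by the factor $e^{-1/b}$, at the cost of only a constant amplification elsewhere.

### 3.4 Convergence Analysis for Filter-Gossip

**Assumption 1 (Compression operator).** Conditionally on the past, each call of $Q$ satisfies (1) in the given norm. Nodes may use different operators and may share randomness.

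**Example operators** with $\omega=3/4$ include:

- *grid rounding* in $\ell_p$: round each coordinate to the nearest multiple of $d^{-1/p}\|x\|_p$;
- *one-bit quantization* in $\ell_\infty$: $Q(x)=\frac12\|x\|_\infty\operatorname{sign}(x)$.

**Theorem 1.** *Under Assumption 1, Algorithm 1 with the filters (2) and $R=\lceil C/\omega\rceil$ satisfies*

$$\mathbb E\|X^{(t)}-\bar X\|^2\le C\,d\,\rho^{-4}(1-\rho)^{2t}\,\|X^{(0)}\|^2 .$$

*For $\ell_p$ with $1<p<\infty$ one may instead take $\rho=b=c_0\delta^{1/a}$. The bound then holds without the factor $d$.*

The proof is in Appendix B. Relative accuracy $\epsilon$ thus costs $\mathcal O\big(\omega^{-1}\rho_\star^{-1}\log\frac d{\delta\epsilon}\big)$ rounds. The second choice costs $\mathcal O\big(\omega^{-1}\delta^{-1/a}\log\frac1{\delta\epsilon}\big)$ rounds, independently of $n$ and $d$.

For $a=1$ both filters are rational of degree $\mathcal O(\log d)$, so a node needs to store only $\mathcal O(\log d)$ vectors. For fractional $a$ the algorithm as stated keeps its history.

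## 4 Lower Bounds for Linear Schemes

The *worst-case error* $\mathcal E$ of a scheme is the supremum of $\mathbb E\|X^{\rm out}-\bar X\|^2/\|X^{(0)}\|^2$. The supremum is over all data, all gossip matrices of any size as in Definition 1, and all operators as in Assumption 1.

**Theorem 2.** *Let the norm be $\ell_p$ with $1\le p\le\infty$. Let $d\ge C$, $\delta\le c$, $\omega\le3/4$ and $T\le d^{2/3}/\omega$. Every linear scheme with $T$ rounds has*

$$\mathcal E\ \ge\ d^{-C}\exp(-C\omega\rho_\star T).$$

The proof is in Appendix C. The factor $d^{-C}$ absorbs a change of norm, so the bound also holds when the *consensus* error is measured in $\ell_2$. The slowdown therefore comes from the compression operator.

Diagonal $k\times k$ matrices form a copy of $\ell_\infty^k$ in the spectral norm and of $\ell_1^k$ in the nuclear norm. So Theorem 2 holds for these norms with $k$ in place of $d$.

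**Corollary 3.** *Let $p,d,\delta,\omega$ be as in Theorem 2.*

1. *If $\delta\ge1/d$ and $\exp(-d^{1/10})\le\epsilon\le d^{-C}$, the least number of rounds in which a linear scheme achieves $\mathcal E\le\epsilon$ is $\Theta(\omega^{-1}\rho_\star^{-1}\log(1/\epsilon))$.*
2. *Suppose linear schemes achieve $\mathcal E\le d^{\kappa}e^{-rT}$ for all $T$ and all large $d$, with $\kappa,r$ independent of $d,T$. Then $r\le C\omega\delta^{1/a}$ if $1<p<\infty$, and $r\le0$ if $p\in\{1,\infty\}$.*

*Proof.* Part 1 combines the two theorems. The restriction on $T$ is harmless, since $\rho_\star^{-1}\log(1/\epsilon)\le\sqrt{dB}\,d^{1/10}\le d^{2/3}$. For part 2, take $T=\lfloor d^{2/3}/\omega\rfloor$ and let $d\to\infty$. ∎

In particular, no stepsize extends the dimension-free guarantee of Choco-Gossip to $\ell_1$ or $\ell_\infty$.

**Conclusion.** The norm in (1) costs at most a factor $\sqrt{\log d}$, and for $\ell_p$ its cost is determined up to constants. The lower bound concerns the worst operator in the class and uses very large networks, with $n=2^dd!$. It does not cover methods outside Definition 2, such as spanning-tree aggregation or random rotation of coordinates. We leave open whether networks of polynomial size suffice. We have not optimized constants or run experiments.

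## A Basic Inequalities

For $\ell_p$ with $1<p<\infty$ we use the complex $\ell_p$ norm. Other norms are extended to $\mathbb C^d$ by $\|x+iy\|^2=\frac1\pi\int_0^{2\pi}\|x\cos\theta-y\sin\theta\|^2d\theta$. In both cases the norm remains within a factor $\sqrt d$ of a Hilbert norm.

By convexity, doubly stochastic matrices are contractions for $\|X\|$. Hence $\|L\|\le2$ and $\|e^{-\tau L}\|\le1$ for $\tau\ge0$. Also $\|P_0\|\le2$, where $P_0:=I-\frac1n\mathbf1\mathbf1^\top$.

**Lemma 4.** *Let $S=\Lambda(\Lambda+L)^{-1}$ act on the zero-mean subspace, where $\Lambda\in\mathbb C$. Let $0<\eta\le\pi/2$.*

- *(a) If $|\Lambda|\ge4$, then $\|S\|\le2$.*
- *(b) If $|\arg\Lambda|\le a\pi/2-\eta$, then $\|S\|\le1/\sin\eta$.*
- *(c) If $|\arg\Lambda|\le\pi-\eta$, then $\|S\|\le\sqrt d/\sin\eta$.*
- *(d) If $|\Lambda|\le x\le\delta/2$, then $\|S\|\le d^{x/\delta}$.*
- *(e) For $\ell_p$ with $1<p<\infty$, if $|\Lambda|\le(1-\sin\phi)\delta/4$, then $\|S\|\le1$.*

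*Proof.* Part (a) is a Neumann series. Comparison with the Hilbert norm gives $\|f(L)\|\le\sqrt d\max_{[\delta,2]}|f|$, which proves (c). It also gives

$$\|e^{-\tau L}\|\le\min\{1,\sqrt d\,e^{-\delta\tau}\}\le d^{x/\delta}e^{-2x\tau}.$$

Then (d) follows from $(\Lambda+L)^{-1}=\int_0^\infty e^{-\tau(\Lambda+L)}d\tau$.

For (e), the operator $e^{-\tau L}P_0$ has norm at most $e^{-\delta\tau}$ for $p=2$, and at most $2$ for $p\in\{1,\infty\}$. The Riesz–Thorin theorem for mixed norms (Benedek and Panzone, 1961) bounds its norm by $2e^{-(1-\sin\phi)\delta\tau}$. Integrating over $\tau$ gives $\|\Lambda L^{-1}\|\le1/2$, and (e) follows.

For (b), we first show that $e^{-\tau e^{i\psi}L}$ is a contraction whenever $|\psi|\le\pi/2-\phi$. This was noted above for $\phi=\pi/2$. In the remaining case, duality and the symmetry of $L$ let us assume $2\le p<\infty$.

Let $\Phi(x)=\frac12\|x\|_p^2$. This function is $C^1$, and its real Hessian is bounded and continuous away from $0$. Along $\dot X=-e^{i\psi}LX$,

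$$\frac d{d\tau}\sum_i\Phi(x_i)=-\frac12\sum_{i,j}w_{ij}\big(\Phi'(x_i)-\Phi'(x_j)\big)\big[e^{i\psi}(x_i-x_j)\big].$$

So it suffices to show $\Phi''(x)[h,e^{i\psi}h]\ge0$. We may assume that $\|x\|_p=1$ and all $x_k\ne0$.

Write $h_k=x_k(u_k+iv_k)$ and $h'_k=x_k(u'_k+iv'_k)$. Let $\langle\cdot\rangle$ denote the mean with weights $|x_k|^p$. Differentiation gives

$$\Phi''(x)[h,h']=\langle(p-1)uu'+vv'\rangle+(2-p)\langle u\rangle\langle u'\rangle .$$

For $h'=e^{i\psi}h$, with $\tilde u=u-\langle u\rangle$ and $\tilde v=v-\langle v\rangle$, this equals

$$\cos\psi\,\big(\langle u\rangle^2+\langle v\rangle^2\big)+\big\langle\cos\psi\,((p-1)\tilde u^2+\tilde v^2)-(p-2)\sin\psi\;\tilde u\tilde v\big\rangle .$$

The last form is nonnegative if $(p-2)^2\sin^2\psi\le4(p-1)\cos^2\psi$. This condition says $\cos\psi\ge|1-2/p|$, which proves the contraction property.

Finally, $a\pi/2=\pi-\phi$. So we can choose such a $\psi$ with $\operatorname{Re}(e^{i\psi}\Lambda)\ge|\Lambda|\sin\eta$. Integrating $e^{-\tau e^{i\psi}(\Lambda+L)}$ over $\tau\ge0$ proves (b). ∎

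## B Proof of Theorem 1—Convergence of Filter-Gossip

We fix the constants in this order: $A$ large, then $r_1$, $\gamma$ and $c_0$ small. Both parameter choices in Theorem 1 satisfy

$$\rho\le b\le c_0\le r_1/A,\qquad \rho^2b^{a-2}\le c_0\delta,\qquad b=c_0/B\ \text{ if }b>\rho. \tag{3}$$

Put $\Gamma:=\min\{\sqrt d,e^{1/b}\}$ for the first choice and $\Gamma:=1$ for the second. Let $\mathcal H:=\{\operatorname{Re}z>0,\ |z|<3\}$. Let $S(z):=(I+K(z)L)^{-1}$, and let $S_0(z)$ be its restriction to the zero-mean subspace. On the consensus subspace, $S$ is the identity.

**Lemma 5.** *$S_0$ is holomorphic on $\mathcal H$, with $S_0(\rho)=0$ and*

$$\|S_0(z)\|\le\frac{C}{\max\{|z|,\rho\}}\cdot\begin{cases}1,&|z|\ge Ab,\\ \Gamma,&|z|<Ab.\end{cases}$$

*Proof.* Apply Lemma 4 with $\Lambda=1/K(z)$. By conjugation, assume $z=re^{i\psi}$ with $0\le\psi<\pi/2$. Each case below also shows that the inverse exists, which gives holomorphy. For $r\le r_1$ we have

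$$\tfrac r2\sin\psi\le\arg[(1-z)(1+2z)]\le2r\sin\psi. \tag{4}$$

*Case $r\ge r_1$.* Here $|K|\le224\gamma/r_1^2\le1/4$, so (a) applies.

*Case $Ab\le r<r_1$.* Write

$$\Lambda=\frac{z^a\,e^{f(b/z)}}{\gamma(1-z)(1+2z)},\qquad f(x):=\log\big[(1-\rho^2x^2/b^2)(1+3x)(1+x)^{a-3}\big].$$

The function $f$ has real coefficients, $f(0)=0$, and $f'(x)=a+\mathcal O(|x|)$. For large $A$ this gives $-\frac12\le\operatorname{Im}f(b/z)\le0$. By (4),

$$-1\le\arg\Lambda\le a\psi-\tfrac r2\sin\psi\le\tfrac{a\pi}2-\tfrac r2.$$

So (b) gives $\|S_0\|\le C/r$.

*Case $A\rho\le r<Ab$.* This occurs only if $b=c_0/B$, and then $\Gamma=\sqrt d$. We have

$$\arg(z^2-\rho^2)\in[2\psi,\pi],\qquad \arg(z+3b)-(3-a)\arg(z+b)\in[-2\psi,0].$$

If $\psi\le\pi/4$, the first argument is at most $3\pi/4$. If $\psi\ge\pi/4$, the argument in (4) is at least $r/3$. Either way $-1\le\arg\Lambda\le\pi-r/3$, and (c) applies.

*Case $r<A\rho$.* Here $|\Lambda|\le x:=C\rho^2b^{a-2}/\gamma$, with $C$ depending only on $A$. By (3), $x/\delta$ is as small as we wish. For $\ell_p$ with $1<p<\infty$, use (e). For other norms $Bx/\delta=Cc_0^2/(\gamma b)\le1/b$, so (d) gives $\|S_0\|\le\Gamma$. ∎

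**Lemma 6.** *Expand $F:=\Pi S=\sum_tF_tu^t$ in $u=1-z$. Then $\sum_t\|F_t\|\le M$ for a constant $M$.*

*Proof.* On $\mathcal H$ we have $|z/(z+b)|^2\le|z|^2/(|z|^2+b^2)$. So the last factor of $\Pi$ is at most $C$ everywhere, and at most $Ce^{-1/b}$ for $|z|<Ab$. Lemma 5 now gives $\|F\|\le C|z|^4$ on $\mathcal H$.

If $|u|<1$, then $\operatorname{Re}z>|z|^2/2$. Hence the disc of radius $|z|^2/4$ around $z$ lies in $\mathcal H$. Cauchy's estimate gives $\|F''\|\le C$ for $|u|<1$. Therefore $\|F_t\|\le C/(1+t)^2$. ∎

*Proof of Theorem 1.* Identify a sequence $Y^{(t)}$ with the formal series $\sum_tY^{(t)}(1-\rho)^{-t}u^t$. Put

$$|Y|_t:=\sum_{s\le t}(1-\rho)^{-s}\big(\mathbb E\|Y^{(s)}\|^2\big)^{1/2}.$$

Let $V^{(t)}$ be the value of $X^{(t)}-\hat X^{(t)}$ after step 2. Let $E^{(t)}$ be the value of $\hat X^{(t)}-X^{(t)}$ after step 3. Step 1 reads $X=\frac{1-\rho}{z-\rho}X^{(0)}-KL\hat X$. Therefore

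$$\hat X=S\Big(\frac{1-\rho}{z-\rho}X^{(0)}+E\Big),\qquad V=\Pi\hat X-E. \tag{5}$$

The function $F$ vanishes at $u_0=1-\rho$. The coefficients of $(u^t-u_0^t)/(u-u_0)$ are nonnegative and sum to at most $1/\rho$. So the coefficient norms of $F/(z-\rho)$ sum to at most $M/\rho$.

Choose $R$ with $(1-\omega)^{R/2}\le1/(2M+2)$. Assumption 1 and (5) give

$$|E|_t\le\frac{|V|_t}{2M+2}\le\frac{(M+1)|E|_t+M\rho^{-1}\|X^{(0)}\|}{2M+2}.$$

Thus $|E|_t\le\rho^{-1}\|X^{(0)}\|$ for all $t$.

Since the average is preserved, the sequence $X^{(t)}-\bar X$ has the series

$$P_0X=S_0P_0\Big(\frac{1-\rho}{z-\rho}X^{(0)}+E\Big)-P_0E.$$

For $|u|<1$ we have $\|S_0\|\le C\Gamma/\rho$. The maximum principle then gives $\|S_0/(z-\rho)\|\le C\Gamma/\rho^2$. The same bounds hold for the Taylor coefficients. Taking the coefficient of $u^t$ yields

$$\big(\mathbb E\|X^{(t)}-\bar X\|^2\big)^{1/2}\le C\Gamma\rho^{-2}(1-\rho)^t\|X^{(0)}\|.\qquad∎$$

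## C Proof of Theorem 2—Lower Bound

A linear scheme determines a polynomial $P$ that must be close to $1$ at $1$ and small on the rest of the spectrum. We show that compression errors force $P$ to be small on a complex sector as well. In finite dimension, a complex eigenvalue can be imitated for only $m\approx\log d$ steps. The first lemma extends such a constraint to all steps.

### C.1 A Lemma on Nilpotent Matrices

**Lemma 7.** *Let $M,G$ be real $j\times j$ matrices, with $M$ nilpotent and $\det G=1$. Suppose $m\ge1$ and $\sum_{k=0}^m\|M^kG\|_F^2\le j\Upsilon$. Then for all $k\ge0$ and $0<\theta\le1$,*

$$\|M^kG\|_2\le\frac2\theta\sqrt{j\Upsilon}\,\exp\Big(\theta k+\frac{4j\log\Upsilon}{m\theta}\Big).$$

*Proof.* Let $H_l=\sum_{k<l}M^kG(M^kG)^\top$. Then $\det H_1=1$, and $\det H_{m+1}\le\Upsilon^j$ by the AM–GM inequality. So some $1\le l\le m$ satisfies

$$2\Sigma:=\log\det H_{l+1}-\log\det H_l\le\frac{j\log\Upsilon}m.$$

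Put $\tilde M=H_l^{-1/2}MH_l^{1/2}$ and $\Delta=(H_l^{-1/2}H_{l+1}H_l^{-1/2})^{-1/2}$. Then $0\prec\Delta\preceq I$, $\det\Delta=e^{-\Sigma}$ and $\operatorname{tr}(I-\Delta)\le\Sigma$.

Let $|z|<1$ and $Z=z\Delta\tilde M$. Since $MH_lM^\top\preceq H_{l+1}$, we have $\|Z\|_2\le|z|$. Nilpotency gives $\det(\Delta-Z)=e^{-\Sigma}$.

We use $|\det(\Delta-Z)|\le|\det(I-\Delta Z)|$, a consequence of the inequality of Hua (1955). To check it directly, assume $\|\Delta\|_2<1$ by continuity, and replace the singular values of $Z$ by complex variables. The ratio of the two determinants is holomorphic on the closed polydisc. It has modulus one on the torus, where $Z$ is unitary, so the maximum principle applies.

It follows that $u(z)=\Sigma+\log|\det(I-\Delta Z)|$ is nonnegative and harmonic, with $u(0)=\Sigma$. Harnack's inequality gives $u(z)\le2\Sigma/(1-|z|)$. Now consider

$$F=(\Delta-Z)(I-\Delta Z)^{-1}=I-(I-\Delta)(I+Z)(I-\Delta Z)^{-1}.$$

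We have $|\det F|=e^{-u}$, and $F-I$ has nuclear norm at most $2\Sigma/(1-|z|)$. So the product of the $j-1$ largest singular values of $F$ is at most $e^{2\Sigma/(1-|z|)}$. This gives $\|F^{-1}\|_2\le e^{4\Sigma/(1-|z|)}$, and

$$\|(I-z\tilde M)^{-1}\|_2=\|(I-\Delta Z)^{-1}F^{-1}\Delta\|_2\le\frac{e^{4\Sigma/(1-|z|)}}{1-|z|}.$$

Cauchy's estimate at $|z|=e^{-\theta}\le1-\theta/2$ bounds $\|\tilde M^k\|_2$. To conclude, use $M^kG=H_l^{1/2}\tilde M^kH_l^{-1/2}G$, with $\|H_l^{-1/2}G\|_2\le1$ and $\|H_l\|_2\le j\Upsilon$. ∎

### C.2 The Hard Networks

The nodes are the $2^dd!$ signed permutation matrices $g$, all of which are isometries of $\ell_p^d$. A network has four parameters:

$$\varsigma=e^h\in(1,4],\qquad 1\le m\le B,\qquad 0\le\beta\le\tfrac1{32},\qquad \sigma_0\in\{0,\delta\}.$$

Choose disjoint sets of coordinates, called *levels* $0,\dots,\bar k$, where $\bar k=\lceil d^{3/4}\rceil$. Level $k$ has size $d_k=d_0\varsigma^{2\min\{k,m\}}$. Our choices will make these integers at most $d^{1/5}$, so the levels fit. Call a coordinate *low* if it lies in a level $k<m$, and *high* otherwise.

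Define a random signed permutation $\Xi$ by the following mutually exclusive moves. Each move has probability $\beta$ times its rate.

1. For each parity, at rate $\varsigma$: for all $k<m$ of that parity, swap level $k$ with its image under a uniformly random injection into level $k+1$.
2. For each parity, at rate $1$: do the same for all $m\le k<\bar k$ of that parity.
3. At rate $\varsigma+\varsigma^{-1}-2$: apply a uniform signed permutation to the high coordinates.
4. At rates $\varsigma^{-1}$, $1-\varsigma^{-1}$ and $1$ respectively: randomize the signs in level $0$, $m$ or $\bar k$.

The rates sum to less than $16$. With a further probability $\sigma_0$, let $\Xi$ be uniform. Otherwise let $\Xi=I$.

Set $w_{gg'}=\Pr[g\Xi=g']$. Since $\Xi$ and $\Xi^{-1}$ have the same law, $W$ is symmetric and doubly stochastic. For $x\in\mathbb R^d$, the configuration $(gx)_g$ has mean zero, and

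$$W(gx)_g=(g\bar\Xi x)_g,\qquad\text{where }\bar\Xi:=\mathbb E\,\Xi. \tag{6}$$

A coordinate in level $k$ moves up at rate $\varsigma$ if $k<m$, and at rate $1$ if $m\le k<\bar k$. It moves down at rate $\varsigma^{-1}$ if $1\le k\le m$, and at rate $1$ if $k>m$. In every level, the total rate of being moved or having its sign randomized is $\varsigma+\varsigma^{-1}$.

Let $e_k$ be the indicator of level $k$ divided by $\sqrt{d_k}$, and put $e_{-1}=e_{\bar k+1}=0$. On the span of the $e_k$ these rates give

$$\bar\Xi=(1-\sigma_0-2\beta\cosh h)I+\beta\mathcal J,\qquad \mathcal Je_k:=e_{k-1}+e_{k+1}. \tag{7}$$

**Lemma 8.** *The eigengap of $W$ is at least $\sigma_0$. If $\varsigma=4$ and $\sigma_0=0$, it is at least $\beta$.*

*Proof.* The first claim is immediate. For the second we use path coupling.

Give a coordinate $\alpha$ the weight $V(\alpha)=4^{m-k}$ if it lies in level $k<m$, and $V(\alpha)=1$ if it is high. For a function $\varphi$ on the nodes, let $[\varphi]$ be the least number such that

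$$|\varphi(gg_0)-\varphi(g)|\le[\varphi]\,\big(V(\alpha)+V(\alpha')\big)$$

for all $g$, all $\alpha\ne\alpha'$, and all $g_0$ acting only on the coordinates $\alpha,\alpha'$. This seminorm vanishes only on constants.

We have $W\varphi(gg_0)-W\varphi(g)=\mathbb E[\varphi(g\Xi\cdot\Xi^{-1}g_0\Xi)-\varphi(g\Xi)]$. The conjugate $\Xi^{-1}g_0\Xi$ acts only on the preimages of $\alpha,\alpha'$.

Only move 1 changes weights. The expected change is at most $-\frac94\beta V(\alpha)$ for a low coordinate, and at most $\frac34\beta$ for a high one. If both coordinates are high, move 3 contributes zero to the expectation, because $g_0\Xi$ and $\Xi$ then have the same law.

So the bound $V(\alpha)+V(\alpha')$ changes by at most:

- $\beta(\frac32-\frac92)$ if both coordinates are high;
- $\beta(\frac34-\frac94V(\alpha))$ if only $\alpha$ is low, in which case $V(\alpha)\ge4$;
- $-\frac94\beta(V(\alpha)+V(\alpha'))$ if both are low.

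Each of these is at most $-\beta(V(\alpha)+V(\alpha'))$. Thus $[W\varphi]\le(1-\beta)[\varphi]$. Apply this to the nonconstant eigenvectors. ∎

### C.3 From Compression Errors to Complex Eigenvalues

Fix a linear scheme for $n=2^dd!$. We may assume $\mathcal E\le1/16$. In round $t$, let node $g$ use the operator

$$Q(v)=\chi_t\big(v+\tfrac12\|v\|\,gf_t\big). \tag{8}$$

The $\chi_t$ are Bernoulli variables with mean $4\omega/3$. The $f_t$ are copies of a symmetric random vector $f$ with $\|f\|\le1$. These variables are independent of each other and shared by all nodes. Assumption 1 holds, since $(1-\frac43\omega)+\frac43\omega\cdot\frac14=1-\omega$.

If $f=0$, the output is $P(W)X^{(0)}$. Here $P$ is a polynomial that depends only on the scheme and on $\chi=(\chi_t)$.

Let $J=\lfloor3\omega T\rfloor+2$, and let $\mathcal A$ be the event $\sum_t\chi_t\le J-2$. On $\mathcal A$ we have $\deg P<J$. Markov's inequality gives $\Pr[\mathcal A]\ge1/2$.

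Constant data give $\mathbb E|P(1)-1|^2\le\mathcal E$. The matrices $W=(1-\lambda)I+\frac\lambda n\mathbf1\mathbf1^\top$ give $\mathbb E|P(1-\lambda)|^2\le\mathcal E$ for $\lambda\in[\delta,1]$. In particular $\mathcal E>0$. Define

$$\mathcal U(\lambda):=\log\Big(\mathcal E^{-1}\,\mathbb E\big[|P(1-\lambda)|^2\,\mathbf 1_{\mathcal A}\big]\Big),\qquad\lambda\in\mathbb C.$$

This is the logarithm of the squared norm of an $L^2$-valued polynomial, so it is subharmonic. It satisfies

$$\mathcal U(0)\ge\log\frac1{5\mathcal E},\qquad \mathcal U\le0\ \text{ on }[\delta,1],\qquad \mathcal U(\lambda)\le CJ\ \text{ for }|\lambda|\le1. \tag{9}$$

The last bound is Bernstein's growth estimate for polynomials bounded on $[1/2,1]$.

**Lemma 9.** *Suppose a network from Section C.2 has eigengap at least $\delta$. Let $0<\theta\le1$, and let*

$$\lambda=\sigma_0+2\beta(\cosh h-\cosh\xi)\qquad\text{with}\qquad|\operatorname{Re}\xi|\le h\sin\phi-\theta.$$

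*Then*

$$\mathcal U(\lambda)\le C\log\frac J\theta+\frac{CJ\log\Upsilon}{m\theta},$$

*where $\Upsilon=5$ if $p\le2$ or $p=\infty$, and $\Upsilon=9/\theta$ otherwise.*

*Proof.* **Choice of $f$.** Let $\tau=e^{h\sin\phi-\theta/2}$. Substitute $w=1-\sigma_0-2\beta\cosh h+\beta y$. Expand any real polynomial of degree less than $J$ as $\wp(w)=\sum_k\hat\wp_kU_k(y/2)$, in Chebyshev polynomials of the second kind.

Since $J\le\bar k$, equation (7) gives $\wp(\bar\Xi)e_0=\sum_k\hat\wp_ke_k$. By symmetry, $\langle e_0,\wp(\bar\Xi)e_k\rangle=\hat\wp_k$.

We choose $f$ and a Euclidean seminorm $|\cdot|_*\le\|\cdot\|$ on the span of the $e_k$ so that

$$\sum_{k\le m}\tau^{2k}\hat\wp_k^2\le\Upsilon_0\,\mathbb E|\wp(\bar\Xi)f|_*^2,\qquad\text{with }1+4\Upsilon_0\le\Upsilon. \tag{10}$$

All signs $\pm$ below are independent and uniform.

- If $p\le2$, then $\|e_k\|=\|e_0\|e^{kh\sin\phi}$ for $k\le m$. Take $f=\pm e_0/\|e_0\|$, $|x|_*^2=\sum_{k\le m}\langle x,e_k\rangle^2\|e_k\|^2$ and $\Upsilon_0=1$.
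- If $p>2$, then $\|e_k\|=\|e_0\|e^{-kh\sin\phi}$ for $k\le m$. Take $f=\Upsilon_0^{-1/2}\sum_{k\le m}\pm\tau^ke_k/\|e_0\|$ and $|x|_*=|\langle x,e_0\rangle|\,\|e_0\|$. Here $\Upsilon_0=\|(e^{-\theta k/2})_{k\le m}\|_p^2$, which is $1$ for $p=\infty$ and at most $2/\theta$ otherwise.

**The scheme as a triangular system.** Use the operator (8) and the data $x_g^{(0)}=gf_0$, where $f_0$ is a further independent copy of $f$. By (6), every vector at node $g$ is $g$ times the corresponding vector at the identity node. We follow that node and condition on a pattern $\chi\in\mathcal A$.

Give the data index $0$, the rounds with $\chi_t=1$ indices $1,\dots,j-2$, and the output index $j-1$. Then $j\le J$. Let $\mathsf b,\mathsf c$ be the resulting strictly lower triangular coefficient matrices, with $\mathsf c_{t0}=0$. Put $\mathbf S(w)=(I-\mathsf b-w\mathsf c)^{-1}$. Then $P=\mathbf S_{j-1,0}$, and

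$$v^{(t)}=\sum_{s<t}\mathbf S_{ts}(\bar\Xi)\,r_s,\qquad r_0=f_0,\quad r_s=\tfrac12\|v^{(s)}\|f_s.$$

Let $D_0=1$ and $D_t^2=\frac14\mathbb E[\|v^{(t)}\|^2\mid\chi]$ for $t\ge1$. The $r_s$ are martingale differences, so the terms of this sum are orthogonal for $|\cdot|_*$. With (10) we get

$$\sum_{s<t}D_s^2\sum_{k\le m}\tau^{2k}(\hat{\mathbf S}_k)_{ts}^2\le4\Upsilon_0D_t^2. \tag{11}$$

We may assume that all $D_t>0$. Otherwise, increase $D_1,D_2,\dots$ in turn by arbitrarily small amounts that preserve (11), and pass to the limit at the end.

Let $D=\operatorname{diag}(D_t)$, and expand $\mathbf R:=D^{-1}\mathbf SD=\sum_k\mathbf R_kU_k(y/2)$. Dividing (11) by $D_t^2$ and summing over rows gives

$$\sum_{k\le m}\tau^{2k}\|\mathbf R_k\|_F^2\le j\Upsilon. \tag{12}$$

**Extension to all coefficients.** We can write $\mathbf R^{-1}=\mathbf A(I-yZ)$, with $\mathbf A$ unit lower triangular and $Z$ strictly lower triangular. Let $N=Z+Z^3+2Z^5+\cdots$ be the terminating power series that solves $N=Z(I+N^2)$. Then

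$$\mathbf R=(I-yN+N^2)^{-1}G=\sum_kU_k(y/2)\,N^kG,\qquad G:=(I+N^2)\mathbf A^{-1}.$$

So $\mathbf R_k=N^kG$, with $N$ nilpotent and $\det G=1$.

By (12), Lemma 7 applies with $M=\tau N$ and parameter $\theta/2$. At $w=1-\lambda$ we take $y=2\cosh\xi$, where $|U_k(y/2)|\le(k+1)\tau^ke^{-\theta k/2}$. Summing over $k<j$ yields

$$|P(1-\lambda)|\le D_{j-1}\cdot\frac{4J^2}\theta\sqrt{J\Upsilon}\,\exp\Big(\frac{8J\log\Upsilon}{m\theta}\Big).$$

The data have mean zero and norm at most one at each node. Hence $4\,\mathbb E[D_{j-1}^2\mathbf 1_{\mathcal A}]\le\mathcal E$. Squaring and averaging over $\chi$ proves the lemma. ∎

### C.4 The Sector Bound

We define a shift $\sigma$ and a scale $b$, distinguishing two cases.

- **Case I:** $1<p<\infty$ or $\delta\le1/B$. Put $\sigma=\delta$ and $b=1/B$.
- **Case II:** $p\in\{1,\infty\}$ and $\delta>1/B$. Put $\sigma=b=\sqrt{\delta/B}$.

**Lemma 10.** *If $B^{-1/4}\le\eta\le\phi$, $|\arg\mu|\le\phi-\eta$ and $|\mu|\le c\eta^4$, then*

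$$\mathcal U(\sigma+\mu)\le CB+CJb\,\eta^{-4}.$$

*Proof.* **Case I.** Take $\sigma_0=\delta$, $\ell=\lceil C/\eta\rceil$ and $\varsigma=1+1/\ell$, so that $h\asymp\eta$. Take $m=\lfloor B/(10\log(\ell+1))\rfloor$ and $d_0=\ell^{2m}$.

Put $\phi'=\phi-\eta/2$, and consider $\xi=h(\sin\phi'+it)$ for $|t|\le\cos\phi'$. Then

$$2(\cosh h-\cosh\xi)=4\sinh\tfrac{h+\xi}2\sinh\tfrac{h-\xi}2=h^2\big(1-(\sin\phi'+it)^2\big)\big(1+\mathcal O(h^2)\big).$$

The middle factor has real part at least $\cos^2\phi'\ge c\eta^2$. At the two endpoints its argument is $\pm\phi'$. By continuity, for some $t$ the whole expression has the same argument as $\mu$.

It follows that $\mu=2\beta(\cosh h-\cosh\xi)$ with $\beta\le C|\mu|\eta^{-4}\le1/32$. Apply Lemmas 8 and 9 with $\theta=h(\sin\phi-\sin\phi')\ge c\eta^3$. The resulting bound is $CB+CJB^{-1}\eta^{-3}\log^2(4/\eta)$, which suffices.

**Case II.** Let $\lambda=b+\mu$. Then $|\lambda|\ge b$ and $\operatorname{Re}\lambda\ge|\lambda|\sin\eta$. Take

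$$\sigma_0=0,\qquad\varsigma=4,\qquad d_0=1,\qquad m=\lfloor B/15\rfloor,\qquad\beta=\max\{\delta,C|\lambda|/\eta\}.$$

Since $|\lambda|/\eta\le B^{-1/4}+c\eta^3$, we have $\beta\le1/32$. By Lemma 8 the eigengap is at least $\delta$.

The equation $\lambda=2\beta(\cosh h-\cosh\xi)$ has a solution

$$\xi=h-\frac{\lambda}{2\beta\sinh h}+\mathcal O\big(|\lambda|^2/\beta^2\big).$$

Because $|\lambda|/\beta\le\eta/C$, this gives $0<\operatorname{Re}\xi\le h-c\eta|\lambda|/\beta$. Since $b\le\delta$, we also have $|\lambda|/\beta\ge c\eta b/\delta$. Apply Lemma 9 with $\theta=c\eta^2b/\delta$, and use $\delta/(Bb)=b$. ∎

*Proof of Theorem 2.* On the half-disc $\mathcal D=\{\operatorname{Re}z>0,\ |z|<r_0\}$, with $r_0$ a small constant, define

$$Y=b+\sqrt{z^2+b^2},\qquad \Psi(z)=-z^2\,Y^{a-2}\exp\Big(\frac\phi\pi\big(Y^{1/8}-(b/Y)^{1/8}\big)\Big).$$

The function $\Psi$ is holomorphic on $\mathcal D$ and continuous on its closure. Since $\max\{b,|z|\}\le|Y|\le|z|+2b$, we have $|\Psi(z)|\asymp|z|^2(|z|+b)^{a-2}$.

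On the positive axis $\Psi$ is negative. In both cases, therefore, some real $0<z_0\le C\rho_\star\le r_0/2$ satisfies $\sigma+\Psi(z_0)=0$. We bound the subharmonic function $\mathcal U(\sigma+\Psi(z))$ on the three parts of $\partial\mathcal D$.

*The arc.* Here $|\sigma+\Psi|\le1$, so (9) gives the bound $CJ$.

*The points $z=it$ with $|t|\le b$.* Here $\Psi$ is real, with $0\le\Psi\le Cb$. In Case I the bound is $0$, by (9). In Case II it is $CB+CJ\rho_\star$, by Lemma 10 with $\eta=1$.

*The points $z=\pm it$ with $b\le t\le r_0$.* If $p=2$, then $\Psi=t^2$ and (9) gives the bound $0$. Otherwise write $Y=te^{\pm i\psi}$ with $0\le\psi<\pi/2$. Put $\Theta=t^{1/8}+(b/t)^{1/8}\le2$. Using $2-a=2\phi/\pi$,

$$\phi-|\arg\Psi|=\frac\phi\pi\Big(\pi-2\psi+\Theta\sin\frac\psi8\Big)\ge c\,\Theta=:\eta.$$

For large $d$ we have $\eta\ge cb^{1/16}\ge B^{-1/4}$. Moreover $|\Psi|\le Ct$ and $\eta^4\ge c\sqrt t$. So Lemma 10 applies once $r_0$ is small. As $\eta^{-4}\le C\sqrt{t/b}$, it gives the bound $CB+CJ\sqrt{bt}$.

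Seen from $z_0$, the arc has harmonic measure at most $Cz_0/r_0$. On the diameter, harmonic measure is dominated by the half-plane Poisson kernel $z_0/(\pi(z_0^2+t^2))$. Combining the three bounds with (9),

$$\log\frac1{5\mathcal E}\le\mathcal U(0)\le CB+CJ\rho_\star+CJ\int_b^\infty\frac{z_0\sqrt{bt}}{t^2}\,dt\le CB+CJ\rho_\star .$$

Since $B=\log d$ and $J\le3\omega T+2$, the theorem follows. ∎
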